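\documentclass[aps,pra,onecolumn,amssymb,amsmath]{revtex4}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\def\QED{\hfill\mbox{\rule[0pt]{1.5ex}{1.5ex}}}
\def\Tr{\mathop{\rm Tr}\nolimits}
\def\re{\mathop{\rm Re}\nolimits}
\def\im{\mathop{\rm Im}\nolimits}
\def\artanh{\mathop{\rm artanh}\nolimits}
\def\real{\mathbb{R}}
\def\complex{\mathbb{C}}
\def\E{{\rm E}}
\def\Prob{{\rm P}}

\begin{document}

\title{Asymptotic performance of optimal estimation of sparse quantum signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the asymptotic minimax mean square error for estimating a sparse parameter from $n$ samples of an array of $p$ quantum systems, at most $s$ of which carry a signal. Each system follows a fixed smooth finite-dimensional model of strictly positive states and may have its own nuisance parameters. When $1\ll\log(p/s)\ll n$, the error is $2s\log(p/s)/n$ times an explicit constant. For separable measurements, the constant is given by the SLD Fisher information. For general measurements, it is given by a new information matrix: one eliminates the nuisance parameters from each Fisher matrix between the left and the right logarithmic derivative, and averages afterwards. Without nuisance parameters this is the Kubo--Mori--Bogoliubov information. The change between the two constants occurs when the quantum correlation in the apparatus extends over about $n/\log(p/s)$ samples. Their ratio is unbounded even among one-parameter models of a two-level system. The same matrix gives the exact price of strong superefficiency, and the leading term of the composite quantum Stein exponent near a smooth null hypothesis.
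\end{abstract}
\maketitle

\section{Introduction}
A basic question of quantum statistics is how much is gained when the measuring apparatus correlates several samples of the unknown state. For a fixed number of parameters, the mean square error (MSE) decreases like $1/n$, and the question concerns its coefficient. Hayashi \& Matsumoto \cite{HM} answered it for the two-level system. They showed that collective measurements attain the Holevo bound \cite{Hol}, and compared it with the bound for individual measurements \cite{GM}. Attainability was later proved for general finite-dimensional models \cite{KG,YFG,YCH,FY}, and the theory was extended to nuisance parameters \cite{SYH,TAD}.

In this theory, quantum correlation serves to reduce the trade-off between non-commuting parameters. It gives nothing for a single parameter, where the symmetric logarithmic derivative (SLD) bound \cite{Hel} is attained individually. It gives at most a factor $3$ in the two-level system. Moreover, almost all of the gain is obtained by correlating a bounded number of samples at a time.

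Many measurements are of another kind. An array has a large number $p$ of sensors or pixels, and only $s$ of them, at unknown positions, carry a signal. For classical normal observations of unit variance, Donoho, Johnstone, Hoch \& Stern \cite{DJHS} showed that the minimax MSE is asymptotically $2s\log(p/s)/n$. This formula is to sparse estimation what the Cram\'er--Rao bound is to parametric estimation. In the quantum case, rates of convergence for sparse states are known for specified measurements, see {\em e.g.} \cite{CKWYZ}. To our knowledge, the optimal constant over all measurements has not been determined.

We determine it here for arrays whose sites follow any smooth finite-dimensional model of strictly positive states, in the whole range $1\ll\log(p/s)\ll n$ (Theorem \ref{main}). None of the three features above survives. Quantum correlation reduces the MSE even when each site has one parameter and all the SLDs commute. The gain is unbounded among two-level models. Finally, no gain appears until the correlation extends over about $n/\log(p/s)$ samples.

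The closest earlier result is due to Hayashi \cite{Ha02}. For one parameter and a large deviation criterion, he showed that a superefficient estimator can attain the Kubo--Mori--Bogoliubov (KMB) information at a single point, and that measurements on boundedly many samples cannot. That result and the quantum Stein lemma \cite{HP,ON} suggest that the KMB information should govern sparse estimation. We prove this when there is no nuisance parameter, so the KMB information gives an attainable minimax bound for the ordinary MSE.

With nuisance parameters, for example the unknown purity of each sensor, that suggestion is in general wrong. One has to reject a composite null hypothesis. Its Stein exponent is given by a regularized formula, and it can be smaller than the minimal relative entropy \cite{BBH,MSW}. Our main task is to compute this exponent near the null hypothesis. The answer is the matrix
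\begin{align*}
K=\int_0^1 J^{(t)}\,dt ,
\end{align*}
where $J^{(t)}$ is the Schur complement of the complex Fisher matrix defined by $\partial\rho=t\rho L+(1-t)L\rho$. Taking the Schur complement after the integral would give the KMB answer. Holevo's $D$-operator decides when the two agree. For the different problem of the local power of tests at a fixed level, see \cite{KH,KLY}.

The proof has two main ingredients. The lower bound applies the three-lines theorem to an analytic family of purifications, one edge of which moves along the null hypothesis. The upper bound measures a quadratic function of collective observables, and bounds its high moments by those in a displaced quantum Gaussian state. In the basic two-level example, this amounts to measuring the total spin, as in \cite{KW,HM}, and one of its components.

Section \ref{s-form} defines the problem and states the main theorem. Section \ref{s-low} proves the lower bounds. Section \ref{s-quad} studies the quadratic observable, and Section \ref{s-est} uses it to construct estimators. Section \ref{s-qubit} treats the two-level system. The longer proofs are in the appendices.

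\section{Bounds of sparse estimation error}\label{s-form}
\subsection{Model and measurements}
Let ${\cal H}$ be finite-dimensional. The parameter $\xi=(\theta,\eta)$ consists of a signal $\theta\in\Theta\subset\real^d$ and a nuisance parameter $\eta\in{\cal N}\subset\real^{d'}$. Both sets are compact and convex with non-empty interior, and $0$ is an interior point of $\Theta$. We allow $d'=0$.

Throughout the paper, the model $\xi\mapsto\rho_\xi$ is fixed and is $C^2$ on a neighborhood of $\Theta\times{\cal N}$. On $\Theta\times{\cal N}$ we assume that it is injective, that its partial derivatives are linearly independent, and that $\rho_\xi>0$. By compactness, it is bi-Lipschitz and $\rho_\xi\ge\lambda_* I$ for some $\lambda_*>0$. The states without signal are $\sigma_\eta:=\rho_{(0,\eta)}$.

One sample of the array is the state $\rho_{\xi_1}\otimes\cdots\otimes\rho_{\xi_p}$, and we receive $n$ samples. An estimator is a POVM $M$ on these samples with outcome $(\hat\theta_1,\ldots,\hat\theta_p)$.

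We call $M$ {\em $k$-separable} if the samples can be divided into groups of size at most $k$ so that each operator $M(\cdot)$ is a sum of tensor products of positive operators on the groups. The case $k=1$ includes all adaptive measurements of individual samples. The case $k=n$ imposes no restriction. Joint operations on the $p$ sites of a sample are always allowed.

For a real matrix $G>0$, put $|\theta|_G^2:=\theta^TG\theta$. For an integer $1\le s\le p$, the minimax MSE is
\begin{align*}
R_k(n,p,s):=\inf_{M:\ k\text{-separable}}\ \sup_{\#\{i:\,\theta_i\ne0\}\le s}\ \sum_{i=1}^p\E|\hat\theta_i-\theta_i|_G^2 ,
\end{align*}
where the supremum also runs over $\eta_1,\ldots,\eta_p\in{\cal N}$.

Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on $n,p,s,k$ or the true parameter. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. The symbol $\sim$ means that the ratio tends to $1$.

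\subsection{Information matrices}
Fix $\eta$, put $\sigma=\sigma_\eta$, and take derivatives at $(0,\eta)$. For $0\le t\le1$, define
\begin{align*}
\partial_a\rho=t\,\sigma L^{(t)}_a+(1-t)L^{(t)}_a\sigma,\qquad
{\cal J}^{(t)}_{a,b}:=\Tr(\partial_a\rho)L^{(t)}_b\qquad(1\le a,b\le d+d').
\end{align*}
These positive definite Hermitian matrices belong to the known family of monotone metrics \cite{Petz,Yam}. The values $t=1/2$ and $t=1$ correspond to the SLD and to the right logarithmic derivative. The average $\int_0^1{\cal J}^{(t)}dt$ is the KMB information matrix, because $\int_0^1(tx+(1-t)y)^{-1}dt=(\log x-\log y)/(x-y)$.

Using the blocks that belong to $\theta$ and $\eta$, we define
\begin{align}
J^{(t)}_\eta:={\cal J}^{(t)}_{\theta\theta}-{\cal J}^{(t)}_{\theta\eta}({\cal J}^{(t)}_{\eta\eta})^{-1}{\cal J}^{(t)}_{\eta\theta},\qquad
J_\eta:=J^{(1/2)}_\eta,\qquad
K_\eta:=\int_0^1J^{(t)}_\eta\,dt .\label{defK}
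\end{align}
Since ${\cal J}^{(1-t)}$ is the complex conjugate of ${\cal J}^{(t)}$, both $J_\eta$ and $K_\eta$ are real. They are positive definite and continuous in $\eta$. We write $J^B_\eta$ for the corresponding Schur complement of the KMB matrix.

To calculate $K_\eta$, we use a normal form. Let ${\cal V}$ be a real linear space of Hermitian matrices with $\Tr\sigma X=0$. On ${\cal V}$, the form $\re\Tr\sigma XY$ is an inner product and $\im\Tr\sigma XY$ is antisymmetric. Hence there is an orthonormal basis $\{Q_a,P_a\}\cup\{X_l\}$ in which the antisymmetric form pairs only $Q_a$ with $P_a$, with $\im\Tr\sigma Q_aP_a=b_a>0$.

Put $A_a:=(Q_a+iP_a)/\sqrt2$, and call $A_a,A_a^*,X_l$ the {\em letters} of $(\sigma,{\cal V})$. The only non-zero second moments of letters are
\begin{align}
\Tr\sigma A_a^*A_a=1-b_a,\qquad \Tr\sigma A_aA_a^*=1+b_a,\qquad \Tr\sigma X_l^2=1.\label{two}
\end{align}
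From $\lambda_*I\le\sigma\le I$ we obtain $b_a\le1-\lambda_*$, and each letter has norm at most $\lambda_*^{-1/2}$. For a Hermitian matrix $\Delta$, define
\begin{align}
\kappa(\Delta):=\sum_a g(b_a)|\Tr\Delta A_a|^2+\frac12\sum_l(\Tr\Delta X_l)^2,\qquad g(b):=\frac{\artanh b}{b},\quad g(0):=1.\label{kappa}
\end{align}
Thus $\sqrt\kappa$ is a seminorm bounded by $C\|\Delta\|$, uniformly in $\eta$ and ${\cal V}$. The expression (\ref{kappa}) is the relative entropy of a displaced Gaussian state with the second moments (\ref{two}); compare \cite{CLR,BCD}.

The space relevant to our model is
\begin{align*}
{\cal X}_\eta:=\{X=X^*\mid \Tr\sigma X=0,\ \Tr(\partial_a\rho)X=0\text{ for }a>d\}.
\end{align*}
Among observables of mean zero, it is the orthogonal complement of the span ${\cal T}_\eta$ of the nuisance SLDs. For $h\in\real^d$, put $\partial_h\rho:=\sum_{a\le d}h^a\partial_a\rho$, and let $\hat L_h$ be the projection of its SLD to ${\cal X}_\eta$. The $D$-operator \cite{Hol} is defined by $\sigma\circ{\cal D}(X)=i[X,\sigma]$, where $X\circ Y=(XY+YX)/2$.

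\begin{lem}\label{l-info}
For ${\cal V}={\cal X}_\eta$ we have $\kappa(\partial_h\rho)=\frac12h^TK_\eta h$. For ${\cal V}=\real\hat L_h$ we have $\kappa(\partial_h\rho)=\frac12h^TJ_\eta h$. Moreover,
\begin{align}
h^TJ_\eta h\le h^TK_\eta h\le h^TJ^B_\eta h .\label{order}
\end{align}
The first inequality is an equality if and only if ${\cal D}\hat L_h\in{\cal T}_\eta$. The second is an equality if and only if ${\cal D}^j\hat L_h$ is orthogonal to ${\cal T}_\eta$ for all $j\ge0$.
\end{lem}
The proof is in Appendix \ref{a-info}. In particular, $K_\eta=J^B_\eta$ when ${\cal T}_\eta$ is invariant under ${\cal D}$. When $d'=0$, the first inequality is strict exactly when $\partial_h\rho$ does not commute with $\sigma$.

\subsection{Minimax error}
For $F=J$ or $F=K$, put
\begin{align*}
\Lambda_F:=\max_{\eta\in{\cal N}}\ \max_{h\ne0}\frac{h^TGh}{h^TF_\eta h}.
\end{align*}

\begin{thm}\label{main}
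Consider any sequence of $(n,p,s,k)$ with $1\le k\le n$ along which $\ell:=\log(p/s)$ satisfies $\ell\to\infty$ and $\ell/n\to0$. Then
\begin{align}
R_k(n,p,s)&\sim\frac{2s\ell}{n}\,\Lambda_K\qquad\text{if }k\ell/n\to\infty,\text{ in particular if }k=n,\label{mainK}\\
R_k(n,p,s)&\sim\frac{2s\ell}{n}\,\Lambda_J\qquad\text{if }k\ell/n\to0,\text{ in particular if }k=1.\label{mainJ}
\end{align}
\end{thm}
The lower bounds are proved in Section \ref{s-low} and the upper bounds in Section \ref{s-est}.

\section{Lower bounds}\label{s-low}
\subsection{Undetectable signals}
A test is an operator $0\le\Pi\le I$ on ${\cal H}^{\otimes n}$, which represents the decision that a signal is present. The following strong converse identifies the signals that cannot be detected.

\begin{thm}\label{conv}
Fix an interior point $\eta_0$ of ${\cal N}$, a vector $h\ne0$ and $\delta>0$. Consider a sequence along which $\epsilon\to0$ and $n\epsilon^2\to\infty$, in one of two situations:
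\begin{itemize}
\item[(a)] $F=K$, and the tests $\Pi$ are arbitrary;
\item[(b)] $F=J$, $k\epsilon^2\to0$, and the tests $\Pi$ are $k$-separable.
\end{itemize}
Put $\mu:=\frac12n\epsilon^2h^TF_{\eta_0}h$. There are finite sets ${\cal E}\subset{\cal N}$, not depending on the tests, such that the mixtures $\Omega:=|{\cal E}|^{-1}\sum_{\eta\in{\cal E}}\sigma_\eta^{\otimes n}$ satisfy
\begin{align*}
\Tr\Pi\,\Omega\le e^{-(1+\delta)\mu}\quad\Longrightarrow\quad \Tr\Pi\,\rho_{(\epsilon h,\eta_0)}^{\otimes n}\to0 .
\end{align*}
\end{thm}
The proof is in Appendix \ref{a-conv}. In (b), a single least favorable $\eta$ suffices. In (a), comparison with a single $\eta$ through the relative entropy gives only $J^B$, so we use many values of $\eta$ at once.

\subsection{Reduction from estimation to testing}\label{s-red}
Let $F=K$ in the case (\ref{mainK}) and $F=J$ in the case (\ref{mainJ}). Fix an interior point $\eta_0$, a vector $h\neq0$ and $0<\delta<1$. Choose $\epsilon$ so that $(1+2\delta)\mu=\ell$, and put $\theta^*=\epsilon h$. Then Theorem \ref{conv} applies, and
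\begin{align}
|\theta^*|_G^2=\frac{2\ell}{(1+2\delta)n}\,\frac{h^TGh}{h^TF_{\eta_0}h}.\label{star}
\end{align}

Take a $k$-separable estimator with maximal error $R$. We turn it into a test on $n$ copies of a single system as follows. Place that system at a uniformly random site $i$. Prepare a uniformly random set of $s-1$ other sites with the parameter $(\theta^*,\eta_0)$. Prepare the remaining sites with $\theta=0$ and with independent uniform $\eta\in{\cal E}$. Run the estimator, and declare a signal if $|\hat\theta_i|_G>\delta|\theta^*|_G$.

The resulting test $\Pi$ is $k$-separable. Indeed, for each random choice, the added systems are in a product state over the samples.

If the input is $\rho_{(\theta^*,\eta_0)}^{\otimes n}$, the array has $s$ signals and $i$ is uniform among them. If the input is $\Omega$, the array has $s-1$ signals and $i$ is uniform among the other sites. Therefore
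\begin{align*}
R\ge s(1-\delta)^2|\theta^*|_G^2\bigl(1-\Tr\Pi\rho_{(\theta^*,\eta_0)}^{\otimes n}\bigr),\qquad
R\ge(p-s+1)\delta^2|\theta^*|_G^2\Tr\Pi\,\Omega .
\end{align*}
If $R\le s|\theta^*|_G^2$, the second inequality eventually gives $\Tr\Pi\Omega\le2\delta^{-2}e^{-\ell}\le e^{-(1+\delta)\mu}$. Theorem \ref{conv} and the first inequality then yield
\begin{align*}
R\ge(1-o(1))\,s(1-\delta)^2|\theta^*|_G^2 .
\end{align*}
This is also true if $R>s|\theta^*|_G^2$. We insert (\ref{star}), optimize over $h$ and $\eta_0$, and let $\delta\to0$. This proves both lower bounds in Theorem \ref{main}.

\section{Asymptotic behavior of a quadratic observable}\label{s-quad}
For a matrix $Y$ on ${\cal H}$, let $Y^{(m)}$ be $m^{-1/2}$ times the sum of its copies on the factors of ${\cal H}^{\otimes m}$. From the letters of $(\sigma,{\cal V})$, where $\sigma\ge\lambda_*I$, we form the positive observable
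\begin{align}
H_m:=\sum_a\frac{g(b_a)}2\Bigl(A_a^{(m)*}A_a^{(m)}+A_a^{(m)}A_a^{(m)*}\Bigr)+\frac12\sum_l\bigl(X_l^{(m)}\bigr)^2.\label{defH}
\end{align}

\subsection{Quantum Gaussian counterpart}
Replace $A_a^{(m)}$ by $\hat A_a=\sqrt{2b_a}\,\hat a_a$, where the $\hat a_a$ are annihilation operators of independent thermal modes with mean photon numbers $\overline N_a=(1-b_a)/(2b_a)$. Replace $X_l^{(m)}$ by independent standard normal variables $\hat X_l$. These have the second moments (\ref{two}), and (\ref{defH}) becomes
\begin{align*}
\hat H=\sum_a\beta_a\bigl(\hat a_a^*\hat a_a+\tfrac12\bigr)+\frac12\sum_l\hat X_l^2,\qquad
\beta_a:=\log\frac{1+b_a}{1-b_a}=\log\Bigl(1+\frac1{\overline N_a}\Bigr).
\end{align*}
So $H_m$ imitates a weighted photon count, a relative of the quantum $\chi^2$ test of \cite{KH}.

Let $\langle\cdot\rangle_u$ be the expectation after all $\hat A_a$ and $\hat X_l$ have been displaced by the real number $u$. For a thermal mode with amplitude $\alpha$, integration over coherent states gives
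\begin{align*}
\langle z^{\hat a^*\hat a}\rangle=\frac1{1-\overline N(z-1)}\exp\frac{(z-1)|\alpha|^2}{1-\overline N(z-1)}\qquad(0\le\overline N(z-1)<1).
\end{align*}
Take $z=e^{\lambda\beta_a}$ with $0<\lambda<1$, and $|\alpha|^2=u^2/(2b_a)$. Convexity gives $\overline N_a(z-1)\le\lambda$, and hence $(z-1)|\alpha|^2\le u^2/(1-b_a)$. Each normal variable contributes the factor $(1-\lambda)^{-1/2}\exp\frac{\lambda u^2}{2(1-\lambda)}$. Thus, for every integer $q\ge1$,
\begin{align}
\langle\hat H^q\rangle_u\le q!\,\lambda^{-q}\langle e^{\lambda\hat H}\rangle_u\le q!\,\lambda^{-q}\,C_\lambda e^{C_\lambda u^2},\label{gauss}
\end{align}
where $C_\lambda$ depends only on $\lambda$, $\lambda_*$ and $\dim{\cal H}$.

\subsection{Finitely many copies}
The central limit theorem is not enough for our purpose, since we need probabilities as small as $e^{-\ell}$ for any $\ell=o(n)$. The next lemma supplies them.

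\begin{lem}\label{l-quad}
For $0<\delta<1$, there are $c_1,C>0$, depending only on $\delta$, $\lambda_*$ and $\dim{\cal H}$, with the following property. Measure $H_m$ in a state $\tau^{\otimes m}$, and put $w:=m\,\kappa(\tau-\sigma)$. Then
\begin{align}
w\,\Prob\{H_m\le(1-\delta)w\}\le C.\label{lowtail}
\end{align}
If moreover $\|\tau-\sigma\|\le c_1$, then
\begin{align}
\E\exp\bigl((1-\delta)\min\{H_m,c_1m\}\bigr)\le Ce^{Cw}.\label{uptail}
\end{align}
\end{lem}
The proof is in Appendix \ref{a-quad}. It uses the fact that all second moments in (\ref{two}) are non-negative. Because of this, the non-Gaussian corrections can all be absorbed into a small displacement $u$ in (\ref{gauss}).

\section{Construction of optimal estimators}\label{s-est}
\subsection{Measurement at one site}
Put $B:=n/k$ when $F=K$, and $B:=1$ when $F=J$.

\begin{thm}\label{site}
For $0<\delta<1$, there are $c,C_0>0$ such that the following holds for $n\ge C_0$ and $1\le k\le n$. There is a measurement on $\rho_\xi^{\otimes n}$, which is $k$-separable if $F=K$ and $1$-separable if $F=J$, with two independent outcomes $\check\theta\in\Theta$ and $T\ge0$. For all $\xi=(\theta,\eta)$, with $\mu:=\frac n2\theta^TF_\eta\theta$,
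\begin{align}
&\E|\check\theta-\theta|^2\le C_0/n,\label{s1}\\
&\E\,e^{(1-\delta)T}\le e^{C_0B}\qquad\text{if }\theta=0,\label{s2}\\
&\mu\,\Prob\bigl\{T\le\min\{(1-\delta)\mu,cn\}\bigr\}\le C_0B.\label{s3}
\end{align}
\end{thm}

The measurement is as follows; its properties are verified in Appendix \ref{a-site}. Put $\delta'=\delta/6$. Perform a fixed informationally complete POVM with finitely many outcomes on two separate sets of $\lfloor\delta'n\rfloor$ copies. For each set, choose the parameter whose outcome distribution is closest to the observed frequencies. The first set gives a preliminary estimate $\tilde\xi=(\tilde\theta,\tilde\eta)$, and the second gives $\check\theta$.

Now put $\sigma=\sigma_{\tilde\eta}$, and consider the remaining $n'$ copies.
\begin{itemize}
\item If $F=K$, take ${\cal V}={\cal X}_{\tilde\eta}$, and divide these copies into $\lceil n'/k\rceil\le2B$ groups of sizes $m_j\le k$.
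\item If $F=J$, take ${\cal V}=\real\hat L_{\tilde\theta}$, and use one group. In this case $H_{n'}$ is a function of the outcomes of individual measurements of $\hat L_{\tilde\theta}$.
\end{itemize}
Measure $H_{m_j}$ on each group. With small constants $r_*$ and $c_2$, chosen in the proof, set
\begin{align*}
T:=\sum_j\min\{H_{m_j},c_2m_j\}\quad\text{if }|\tilde\theta|\le r_*,\qquad T:=c_2n\quad\text{otherwise}.
\end{align*}
This measurement does not depend on $p$, $s$ or $G$.

\subsection{Thresholding}\label{s-thr}
For $0\le t\le cn$, let $\hat\theta:=\check\theta$ if $T>t$, and $\hat\theta:=0$ otherwise. By (\ref{s1}), (\ref{s2}) and independence,
\begin{align*}
n\E|\hat\theta|_G^2\le Ce^{C_0B-(1-\delta)t}\qquad\text{if }\theta=0 .
\end{align*}
For general $\theta$ we have $n|\theta|_G^2\le2\Lambda_F\mu$. Either $(1-\delta)\mu\le t$, or (\ref{s3}) gives $\mu\Prob\{T\le t\}\le C_0B$. In both cases,
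\begin{align*}
n\E|\hat\theta-\theta|_G^2\le C+2\Lambda_F\,\mu\,\Prob\{T\le t\}\le\frac{2\Lambda_Ft}{1-\delta}+CB .
\end{align*}

In both regimes of Theorem \ref{main}, $B=o(\ell)$ and $\ell=o(n)$. Hence we may take $t=(\ell+C'B)/(1-\delta)$ with a large constant $C'$. This gives
\begin{align}
\max_\eta\,n\E_{(0,\eta)}|\hat\theta|_G^2\le e^{-\ell},\qquad
\max_\xi\,n\E_\xi|\hat\theta-\theta|_G^2\le\frac{2\Lambda_F\ell}{(1-\delta)^2}+o(\ell).\label{onesite}
\end{align}
Apply this estimator at each site, with the same grouping of samples. The sites without signal contribute at most $pe^{-\ell}/n=s/n$, and there are at most $s$ other sites. Since $\delta$ is arbitrary, the proof of Theorem \ref{main} is complete.

\begin{rem}\rm
This upper bound uses only the reduced state of each site. Theorem \ref{main} therefore remains true when a sample may be any state on ${\cal H}^{\otimes p}$, entangled or not, with the marginals $\rho_{\xi_1},\ldots,\rho_{\xi_p}$.
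\end{rem}

For independent sites, the number $s$ need not be known.

\begin{thm}\label{adapt}
Let $F=K$ or $F=J$. For $\delta>0$, there are $c,C>0$ such that, if $n\ge C$ and $\log p\le cn$, a single estimator satisfies
\begin{align*}
\sum_{i=1}^p\E|\hat\theta_i-\theta_i|_G^2\le\frac{2s\Lambda_F}{n}\Bigl((1+\delta)\log\frac ps+C\Bigr)
\end{align*}
for every $1\le s\le p$ and every product array with at most $s$ signals. For $F=J$, it is $1$-separable.
\end{thm}
The proof, in Appendix \ref{a-adapt}, applies a false discovery rate threshold to the statistics $T_i$, following the classical idea of \cite{ABDJ}.

\subsection{Superefficiency and composite testing}
An estimator that is unusually accurate at $\theta=0$ pays for it at nearby points. Brown \& Low \cite{BL} quantified this in classical statistics, and a quantum Hodges estimator is studied in \cite{FY}. For a single site, let $S_k(n,\ell)$ be the infimum of $\sup_\xi n\E_\xi|\hat\theta-\theta|_G^2$ over the $k$-separable estimators with $\sup_\eta n\E_{(0,\eta)}|\hat\theta|_G^2\le e^{-\ell}$.

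\begin{cor}\label{super}
Let $\ell\to\infty$ and $\ell/n\to0$. Then $S_k(n,\ell)\sim2\ell\Lambda_K$ if $k\ell/n\to\infty$, and $S_k(n,\ell)\sim2\ell\Lambda_J$ if $k\ell/n\to0$.
\end{cor}
The upper bound is (\ref{onesite}). For the lower bound, take $\theta^*$ as in (\ref{star}). By Markov's inequality, the event $|\hat\theta|_G>\delta|\theta^*|_G$ eventually has probability at most $e^{-\ell}$ under every $\sigma_\eta^{\otimes n}$. By Theorem \ref{conv}, its probability at $(\theta^*,\eta_0)$ tends to $0$. The error there is thus at least $(1-o(1))(1-\delta)^2|\theta^*|_G^2$, which proves the corollary.

Next, fix an interior point $\eta_0$, a vector $h\ne0$ and a power $0<a<1$. Put
\begin{align*}
\beta(n,\epsilon):=\min\Bigl\{\max_{\eta\in{\cal N}}\Tr\Pi\sigma_\eta^{\otimes n}\Bigm|0\le\Pi\le I,\ \Tr\Pi\rho_{(\epsilon h,\eta_0)}^{\otimes n}\ge a\Bigr\}.
\end{align*}

\begin{cor}\label{stein}
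If $\epsilon\to0$ and $n\epsilon^2\to\infty$, then $-\log\beta(n,\epsilon)\sim\frac12n\epsilon^2h^TK_{\eta_0}h$.
\end{cor}
One inequality is Theorem \ref{conv}(a). For the other, use the test $\{T>(1-\delta)\mu\}$ of Theorem \ref{site} with $k=n$. Its power tends to $1$ by (\ref{s3}), and its error is at most $e^{C_0-(1-\delta)^2\mu}$ by (\ref{s2}).

In Corollary \ref{stein}, $n$ may grow arbitrarily fast. Hence the composite Stein exponent at a fixed small $\epsilon$ is $\frac12\epsilon^2h^TK_{\eta_0}h+o(\epsilon^2)$. On the other hand, the Hessian of the relative entropy is the KMB matrix, so
\begin{align*}
\min_\eta D(\rho_{(\epsilon h,\eta_0)}\|\sigma_\eta)=\tfrac12\epsilon^2h^TJ^B_{\eta_0}h+o(\epsilon^2).
\end{align*}

Suppose now that the model is a chart of the full state space. Then $\hat L_h$ runs over all of ${\cal X}_{\eta_0}$. Since ${\cal D}$ is antisymmetric, Lemma \ref{l-info} shows that the two leading terms agree for all $h$ if and only if ${\cal T}_{\eta_0}$ is $D$-invariant. Thus the gap exhibited in \cite{BBH,MSW} occurs near every interior point at which a smooth null family of strictly positive states fails to be $D$-invariant.

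\section{Sparse estimation in quantum two-level system}\label{s-qubit}
Let ${\sf X},{\sf Y},{\sf Z}$ be the Pauli matrices, and write $\rho=\frac12(I+x{\sf X}+y{\sf Y}+z{\sf Z})$.

\subsection{Transverse signal with unknown polarization}
Let $\theta=(x,y)$ range over a small disk, and let $\eta=z\in[r_0,r_1]$, where $0<r_0<r_1<1$. At $z=r$, the space ${\cal X}_\eta$ is spanned by $Q={\sf X}$ and $P={\sf Y}$, with $b=r$. Hence $J_\eta=I$ and $K_\eta=g(r)I$. For every $G$, Theorem \ref{main} gives
\begin{align*}
\frac{R_1(n,p,s)}{R_n(n,p,s)}\to g(r_0)=\frac1{2r_0}\log\frac{1+r_0}{1-r_0},
\end{align*}
which is unbounded as $r_0\to1$. The same holds for the one-parameter model $\theta=x$ with known $y=0$ and $z=r_0$. In that array, the $p$ SLDs commute, and the Holevo bound equals the SLD bound.

In terms of the total spin $j$ and its third component $j_3$, the observable (\ref{defH}) is
\begin{align*}
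H_m=\frac{2g(r)}{m}\bigl(j(j+1)-j_3^2\bigr).
\end{align*}
Thus the only collective operation needed is the measurement of $j$. In \cite{HM} it serves to estimate the length of the Bloch vector. Here it serves to locate the signals.

\subsection{General nuisance direction}
Next, we take the two tangent directions used for the submodels in \cite{HM}, and regard the second as a nuisance parameter:
\begin{align*}
x=\theta,\qquad y=\eta\cos\phi,\qquad z=r+\eta\sqrt{1-r^2}\sin\phi\qquad(0<r<1,\ 0\le\phi\le\pi/2).
\end{align*}
At $\eta=0$, an orthonormal basis of ${\cal X}_0$ is given by $Q={\sf X}$ and $P=\sin\phi\,{\sf Y}-\cos\phi\,({\sf Z}-rI)/\sqrt{1-r^2}$. Here $\im\Tr\sigma QP=r\sin\phi$. Therefore
\begin{align*}
J_0=1,\qquad K_0=g(r\sin\phi),\qquad J^B_0=g(r).
\end{align*}
The two directions are orthogonal in both the SLD and the KMB metric, so neither $J_0$ nor $J_0^B$ depends on $\phi$. Nevertheless, $K_0$ takes every value between them. At $\phi=0$, the unknown conjugate component reduces $K_0$ to the SLD value.

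\section{Discussion}
We have obtained the exact leading term of the sparse minimax MSE, with and without quantum correlation in the apparatus. The gain has a different origin from the gain described by the Holevo bound. It comes from detection: collective measurements can find weaker signals at the same false alarm probability. For a fixed number of parameters, the collective bound is the limit of the bounds for groups of $k$ samples as $k\to\infty$. By Theorem \ref{main}, this fails in sparse estimation whenever $\Lambda_K<\Lambda_J$.

Our proofs require a fixed finite-dimensional model of strictly positive states. They do not cover $s$ proportional to $p$, or $\log(p/s)$ proportional to $n$. They also leave open the constant at the critical group size, where $k\log(p/s)/n$ has a finite positive limit.

\appendix

\section{Proof of Lemma \ref{l-info}}\label{a-info}
Consider the inner product $\langle X,Y\rangle_t:=\Tr X^*(t\sigma Y+(1-t)Y\sigma)$. It satisfies $\langle X,L^{(t)}_a\rangle_t=\Tr X^*\partial_a\rho$ and $\langle X,I\rangle_t=\Tr X^*\sigma$. Hence, for every $t$, the orthogonal complement of $I$ and of the nuisance derivatives $L_a^{(t)}$ is the complex span of ${\cal X}_\eta$.

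The Schur complement $h^TJ^{(t)}_\eta h$ is the squared norm of the projection of $\sum_ah^aL_a^{(t)}$ to this span. By (\ref{two}), the letters $A_a,A_a^*,X_l$ form an orthogonal basis of it, with squared norms $1+(2t-1)b_a$, $1-(2t-1)b_a$ and $1$. Put $u_a=\Tr(\partial_h\rho)A_a$ and $v_l=\Tr(\partial_h\rho)X_l$. Then
\begin{align}
h^TJ^{(t)}_\eta h=\sum_a|u_a|^2\Bigl(\frac1{1+(2t-1)b_a}+\frac1{1-(2t-1)b_a}\Bigr)+\sum_lv_l^2 .\label{Jt}
\end{align}
Integration over $t$ gives $h^TK_\eta h=2\kappa(\partial_h\rho)$. For ${\cal V}=\real\hat L_h$, the claim follows from $\Tr(\partial_h\rho)\hat L_h=\Tr\sigma\hat L_h^2=h^TJ_\eta h$.

Since $g(b)>1$ for $b>0$, (\ref{Jt}) gives the first inequality in (\ref{order}), with equality if and only if all $u_a$ vanish. This means that $\hat L_h$ lies in the span of the $X_l$, that is, $\Tr\sigma[X,\hat L_h]=0$ for all $X\in{\cal X}_\eta$. Now $\langle X,{\cal D}\hat L_h\rangle_{1/2}=i\Tr\sigma[X,\hat L_h]$, and ${\cal D}\hat L_h$ has mean zero. So the condition is equivalent to ${\cal D}\hat L_h\in{\cal T}_\eta$.

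For the second inequality, put $q_t(\nu):=(h,\nu)^*{\cal J}^{(t)}(h,\nu)$. Then
\begin{align*}
h^TK_\eta h=\int_0^1\min_{\nu\in\complex^{d'}}q_t(\nu)\,dt\le\min_{\nu\in\real^{d'}}\int_0^1q_t(\nu)\,dt=h^TJ^B_\eta h .
\end{align*}
Equality holds if and only if the minimizer of $q_{1/2}$ minimizes every $q_t$. From the definition of ${\cal D}$, we have $L^{(t)}_a=(1+i(t-\frac12){\cal D})^{-1}L_a^{(1/2)}$. The condition therefore reads
\begin{align*}
\langle L,(1+i(t-\tfrac12){\cal D})^{-1}\hat L_h\rangle_{1/2}=0\qquad(L\in{\cal T}_\eta,\ 0\le t\le1).
\end{align*}
The left-hand side is rational in $t$. Expanding it at $t=1/2$ completes the proof. \QED

\section{Proof of Theorem \ref{conv}}\label{a-conv}
\subsection{Change of state}
\begin{lem}\label{l-change}
Let $\tau,\tau'$ be states with $\tau'\ge\lambda I>0$, and let $\alpha\ge2$. There is $C=C(\alpha,\lambda)$ such that every test satisfies
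\begin{align*}
\Tr\Pi\tau^{\otimes n}\le(\Tr\Pi\tau'^{\otimes n})^{1-1/\alpha}\exp(Cn\|\tau-\tau'\|^2).
\end{align*}
\end{lem}
{\em Proof.} Put $R=\tau'^{-1/2}\tau\tau'^{-1/2}$ and $W=(\tau'^{\otimes n})^{1/2}\Pi(\tau'^{\otimes n})^{1/2}\le\tau'^{\otimes n}$. H\"older's inequality for the spectral measure of $R^{\otimes n}$ gives
\begin{align*}
\Tr\Pi\tau^{\otimes n}=\Tr WR^{\otimes n}\le(\Tr W)^{1-1/\alpha}(\Tr\tau'R^\alpha)^{n/\alpha}.
\end{align*}
Since $0\le R\le\lambda^{-1}I$ and $\Tr\tau'R=1$, Taylor's formula gives $\Tr\tau'R^\alpha\le1+C\|\tau-\tau'\|^2$. \QED

\subsection{Arbitrary tests}
Complex interpolation is a familiar tool for comparing two fixed states \cite{Bei}. Here the state on one edge of the strip varies along the null hypothesis.

Put $\sigma=\sigma_{\eta_0}$ and $\Delta=\partial_h\rho$. We use the letters of ${\cal X}_{\eta_0}$ and the numbers $u_a,v_l$ of Appendix \ref{a-info}. Let $N$ be the real span of the nuisance derivatives $\partial_a\rho$, $a>d$. By linear duality, a traceless Hermitian matrix belongs to $N$ if and only if its trace against every letter vanishes. For any matrix $Y$, put $\Gamma(Y):=Y\sigma+\sigma Y^*$ and $\|Y\|_\sigma^2:=\Tr\sigma Y^*Y$.

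{\em Step 1: an analytic family.} Put $\omega_a=\artanh b_a$, and let $\omega>0$ be small. Define
\begin{align*}
Y_1(z)&:=\sum_a\frac1{2\sinh\omega_a}\Bigl(\frac{u_ae^{\omega_a(1-z)}}{1+b_a}A_a^*-\frac{\bar u_ae^{-\omega_a(1-z)}}{1-b_a}A_a\Bigr)+\sum_ly_l(z)X_l,\\
y_l(z)&:=\frac{v_l\sinh\omega(1-z)}{2\sinh\omega}.
\end{align*}
These functions are entire, and bounded on the strip $|\re z|\le1$. By (\ref{two}),
\begin{align*}
\Tr\Gamma(Y_1(z))A_a=u_a\frac{e^{\omega_a(1-z)}-e^{-\omega_a(1-\bar z)}}{2\sinh\omega_a},\qquad
\Tr\Gamma(Y_1(z))X_l=2\re y_l(z).
\end{align*}
These numbers equal $u_a$ and $v_l$ at $z=0$, and they vanish when $\re z=1$. In particular, $\Delta-\Gamma(Y_1(0))\in N$. Put $Y_0:=\frac12(\Delta-\Gamma(Y_1(0)))\sigma^{-1}$ and $Y(z):=Y_0+Y_1(z)$. Then
\begin{align}
\Tr\sigma Y(z)=0,\qquad\Gamma(Y(0))=\Delta,\qquad\Gamma(Y(z))\in N\quad\text{if }\re z=1 .\label{edge}
\end{align}

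{\em Step 2: its norm.} Put $\chi(z):=\frac12\|Y_0\|_\sigma^2+\Tr\sigma Y_0^*Y_1(z)-\frac12\sum_ly_l(z)^2$. We use (\ref{two}), the identity $|y|^2+\re y^2=2(\re y)^2$, and the inequality $|\re y_l(z)|\le|y_l(\re z)|$. They give
\begin{align*}
\|Y(z)\|_\sigma^2-2\re\chi(z)\le\Phi(\re z),
\end{align*}
with equality for real $z$, where
\begin{align*}
\Phi(x):=\sum_a\frac{|u_a|^2}{4b_a^2}\bigl((1+b_a)e^{-2\omega_ax}+(1-b_a)e^{2\omega_ax}\bigr)+\sum_l\frac{v_l^2}2\,\frac{\sinh^2\omega(1-x)}{\sinh^2\omega}.
\end{align*}
The first sum has the same value at $x=0$ and $x=1$. Hence
\begin{align*}
\Phi(1)-\Phi(0)-\Phi'(0)=\sum_ag(b_a)|u_a|^2+(2\omega\coth\omega-1)\sum_l\frac{v_l^2}2 .
\end{align*}
By Lemma \ref{l-info}, this tends to $\frac12h^TK_{\eta_0}h$ as $\omega\to0$. We fix $\omega$, and then $0<\gamma<1$, so that
\begin{align}
\Phi(1)-\Phi(0)+\frac{\Phi(-\gamma)-\Phi(0)}\gamma\le\Bigl(1+\frac\delta4\Bigr)\frac12h^TK_{\eta_0}h.\label{gam}
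\end{align}

Now define
\begin{align*}
\Psi(z):=e^{-\epsilon^2\chi(z)}(I+\epsilon Y(z))\sqrt\sigma,\qquad
\tau_z:=\Psi(z)\Psi(z)^*/\|\Psi(z)\|_2^2 .
\end{align*}
We have $\|\Psi\|_2^2=e^{-2\epsilon^2\re\chi}(1+\epsilon^2\|Y\|_\sigma^2)$. Thus, uniformly on the strip,
\begin{align}
\|\Psi(z)\|_2^2\le e^{\epsilon^2\Phi(\re z)},\qquad
\|\Psi(0)\|_2^2=e^{\epsilon^2\Phi(0)+O(\epsilon^4)},\qquad
\tau_z=\sigma+\epsilon\Gamma(Y(z))+O(\epsilon^2).\label{psi}
\end{align}

{\em Step 3: the edge $\re z=1$.} By (\ref{edge}) and (\ref{psi}), on this edge $\tau_z=\sigma_{\eta_0+\epsilon\nu(z)}+O(\epsilon^2)$ with real vectors $|\nu(z)|\le C$. Let ${\cal E}$ be an $n^{-1/2}$-net of the ball $|\eta-\eta_0|\le C\epsilon$ with $|{\cal E}|=O(\mu^{d'/2})$. For small $\epsilon$, this ball is contained in ${\cal N}$.

If $\Tr\Pi\Omega\le e^{-(1+\delta)\mu}$, then $\Tr\Pi\sigma_\eta^{\otimes n}\le|{\cal E}|e^{-(1+\delta)\mu}$ for each $\eta\in{\cal E}$. Every $\tau_z$ on the edge is within $O(n^{-1/2}+\epsilon^2)$ of one of these states, and $1+n\epsilon^4=o(\mu)$. So Lemma \ref{l-change}, with a large fixed $\alpha$, eventually gives
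\begin{align}
\sup_{\re z=1}\Tr\Pi\tau_z^{\otimes n}\le e^{-(1+\delta/2)\mu}.\label{edge2}
\end{align}

{\em Step 4: interpolation.} The function $z\mapsto\sqrt\Pi\,\Psi(z)^{\otimes n}$ is analytic and bounded on $-\gamma\le\re z\le1$. Its squared Hilbert--Schmidt norm is $\|\Psi(z)\|_2^{2n}\Tr\Pi\tau_z^{\otimes n}$. We apply the three-lines theorem at $z=0$, using $\Pi\le I$ on the left edge and (\ref{edge2}) on the right edge:
\begin{align*}
n\epsilon^2\Phi(0)+\log\Tr\Pi\tau_0^{\otimes n}\le\frac{n\epsilon^2\Phi(-\gamma)}{1+\gamma}+\frac\gamma{1+\gamma}\Bigl(n\epsilon^2\Phi(1)-\bigl(1+\tfrac\delta2\bigr)\mu\Bigr)+O(n\epsilon^4).
\end{align*}
By (\ref{gam}), it follows that
\begin{align*}
\log\Tr\Pi\tau_0^{\otimes n}\le-\frac{\gamma\delta}{4(1+\gamma)}\mu+o(\mu).
\end{align*}
Finally, $\rho_{(\epsilon h,\eta_0)}=\tau_0+O(\epsilon^2)$. Lemma \ref{l-change} with $\alpha=2$ gives $\Tr\Pi\rho_{(\epsilon h,\eta_0)}^{\otimes n}\to0$. \QED

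\subsection{$k$-separable tests}
Choose $\nu\in\real^{d'}$ so that the SLD information of the direction $(h,-\nu)$ equals $h^TJ_{\eta_0}h$. Take ${\cal E}=\{\eta_0+\epsilon\nu\}$. In this subsection, $\sigma=\sigma_{\eta_0+\epsilon\nu}$, $\rho=\rho_{(\epsilon h,\eta_0)}$ and $R=\sigma^{-1/2}\rho\sigma^{-1/2}$.

For a group of $m\le k$ copies, put $S=\sigma^{\otimes m}$ and $U=R^{\otimes m}-I$, and define $L$ by $S\circ L=\rho^{\otimes m}-S$. We first show that, uniformly in $m\le k$,
\begin{align}
\Tr SL^2=m\epsilon^2\bigl(h^TJ_{\eta_0}h+o(1)\bigr),\qquad\Tr SU^4=o(m\epsilon^2).\label{blk}
\end{align}

Expand $\rho^{\otimes m}-S=D_1+D_2$, where $D_1$ is the part linear in $\rho-\sigma$. The squared SLD norm of $D_1$ at $S$ is $m\epsilon^2(h^TJ_{\eta_0}h+o(1))$. Since $2/(x+y)\le(x^{-1}+y^{-1})/2$, that of $D_2$ is at most
\begin{align*}
\Tr D_2S^{-1}D_2=(1+y)^m-1-my=O(m^2\epsilon^4),\qquad y:=\Tr(\rho-\sigma)\sigma^{-1}(\rho-\sigma).
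\end{align*}
The triangle inequality and $k\epsilon^2\to0$ give the first claim in (\ref{blk}).

For the second, put $x=\Tr\sigma(R-I)^2$. For $0\le j\le4$ we have
\begin{align*}
(\Tr\sigma R^j)^m=1+\tbinom j2mx+O(m\epsilon^3+m^2\epsilon^4).
\end{align*}
The quantity $\Tr SU^4$ is the fourth difference of this expression in $j$, so only the remainder survives. This proves (\ref{blk}).

Choose $1<\alpha<2$ and $\zeta>0$ with $\alpha(1+2\zeta)<1+\delta$. There is $C$ such that
\begin{align*}
(1+u)^\alpha\le1+\alpha u+(1+\zeta)\tbinom\alpha2u^2+Cu^4\qquad(u\ge-1).
\end{align*}
For a non-zero operator $M\ge0$ on the group, take $u=\Tr M\rho^{\otimes m}/\Tr MS-1$. The Schwarz inequality gives $u^2\Tr MS\le\Tr MLSL$. Also, $u$ is the mean of $U$ in the state proportional to $\sqrt SM\sqrt S$. So Jensen's inequality gives $u^4\Tr MS\le\Tr M\sqrt SU^4\sqrt S$. Hence
\begin{align}
(\Tr M\rho^{\otimes m})^\alpha\le(\Tr MS)^{\alpha-1}\Tr MW_m,\label{dual}
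\end{align}
where
\begin{align*}
W_m:=S+\alpha(\rho^{\otimes m}-S)+(1+\zeta)\tbinom\alpha2LSL+C\sqrt SU^4\sqrt S .
\end{align*}
In particular, $W_m\ge0$.

The inequality (\ref{dual}) is multiplicative over tensor products, and H\"older's inequality extends it to sums of tensor products. Let $m_j$ be the group sizes. Using $\Pi\le I$ and (\ref{blk}), we eventually obtain
\begin{align*}
(\Tr\Pi\rho^{\otimes n})^\alpha\le(\Tr\Pi\sigma^{\otimes n})^{\alpha-1}\prod_j\Tr W_{m_j}
\le\exp\bigl\{(\alpha-1)\mu\bigl(\alpha(1+2\zeta)-1-\delta\bigr)\bigr\}.
\end{align*}
The right-hand side tends to $0$. \QED

\section{Proof of Lemma \ref{l-quad}}\label{a-quad}
We expand moments over partitions, as in the algebraic central limit theorem \cite{GW}. Let $Y_1,\ldots,Y_N$ be letters. For a non-empty set $V\subset\{1,\ldots,N\}$, define the cumulant
\begin{align*}
c(V):=\Bigl(\prod_{j\in V}\frac\partial{\partial x_j}\Bigr)\log\Tr\tau e^{x_1Y_1}\cdots e^{x_NY_N}\Big|_{x=0}.
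\end{align*}
The logarithm is additive over tensor factors, so
\begin{align}
\Tr\tau^{\otimes m}Y_1^{(m)}\cdots Y_N^{(m)}=\sum_\pi\prod_{V\in\pi}m^{1-|V|/2}c(V),\label{cum}
\end{align}
where $\pi$ runs over the partitions of $\{1,\ldots,N\}$. When $|x_j|\le\sqrt{\lambda_*}/(4|V|)$ for $j\in V$ and the other variables vanish, the trace differs from $1$ by less than $1/2$. Cauchy's estimate therefore gives $|c(V)|\le|V|!\,C^{|V|}$.

{\em Proof of (\ref{lowtail}).} In (\ref{defH}), write each $Y^{(m)}$ as its mean plus a centered operator. The constant term is $w$, and the coefficients of the linear terms are $O(\sqrt w)$. By (\ref{cum}), centered moments of order at most four are bounded uniformly in $m$. Hence $\E(H_m-w)^2\le C(1+w)$. Chebyshev's inequality gives (\ref{lowtail}) for $w\ge1$, and the case $w<1$ is trivial.

{\em Proof of (\ref{uptail}).} Put $\lambda=e^{-\delta/8}$, and choose $\zeta>0$ with $C_\lambda\zeta^2\le\delta/8$, where $C_\lambda$ is the constant in (\ref{gauss}). We claim that, if $C_1$ is large and $c_1$ is small, then
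\begin{align}
\E H_m^q\le\langle\hat H^q\rangle_{\zeta\sqrt q}\qquad\text{for all integers }q\text{ with }C_1(1+w)\le q\le c_1m .\label{major}
\end{align}

Take $N=2q$ in (\ref{cum}). The weights of the blocks are bounded as follows.
\begin{itemize}
\item A singleton has weight of modulus at most $e_1:=\sqrt{2w}$.
\item A pair $i<j$ has weight $\Tr\sigma Y_iY_j\ge0$, plus an error of modulus at most $e_2:=Cc_1$.
\item A block of size $b\ge3$ has weight of modulus at most $e_b:=b!\,C^bm^{1-b/2}$.
\end{itemize}
For a set $S$ of indices, let ${\rm Wick}(S)\ge0$ be the sum, over the pairings of $S$, of the products of the numbers $\Tr\sigma Y_iY_j$ with $i<j$. Let $E_j$ be the sum of $\prod_{V\in\pi}e_{|V|}$ over the partitions $\pi$ of a set of $j$ elements, with $E_0=1$. Collecting in $S$ the indices that carry an error term, we get
\begin{align}
\bigl|\Tr\tau^{\otimes m}Y_1^{(m)}\cdots Y_{2q}^{(m)}\bigr|\le\sum_{S\subset\{1,\ldots,2q\}}E_{|S|}\,{\rm Wick}(S^c).\label{split}
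\end{align}

By the exponential formula, $E_j\le j!\,x^{-j}\exp(\sum_be_bx^b/b!)$ for every $x>0$. For $1\le j\le2q$, take $x=ej/(\zeta\sqrt q)$. Then $x/\sqrt m\le2e\sqrt{c_1}/\zeta$, so for small $c_1$ the series converges geometrically, and
\begin{align*}
\sum_b\frac{e_bx^b}{b!}\le Cj\Bigl(\frac1\zeta\sqrt{\frac wq}+\frac{c_1}{\zeta^2}+\frac1{\zeta^3}\sqrt{\frac qm}\Bigr)\le j
\end{align*}
once $C_1$ is large and $c_1$ is small. Since $j!\le j^j$, we obtain $E_j\le(\zeta\sqrt q)^j$.

With $u=\zeta\sqrt q$, the right-hand side of (\ref{split}) is thus at most $\sum_Su^{|S|}{\rm Wick}(S^c)$. By Wick's theorem, this equals $\langle\hat Y_1\cdots\hat Y_{2q}\rangle_u$. Now $H_m^q$ is a linear combination of such words with non-negative coefficients. This proves (\ref{major}).

From (\ref{major}), (\ref{gauss}) and $q!\le e\sqrt q\,(q/e)^q$, we get
\begin{align*}
\Prob\{H_m>q\}\le q^{-q}\E H_m^q\le C\sqrt q\,e^{-(1-\delta/4)q}
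\end{align*}
in the same range of $q$. Hence $\Prob\{H_m>t\}\le Ce^{-(1-\delta/2)t}$ for $t_0\le t\le c_1m$, where $t_0:=C_1(1+w)+1$. Integrating this tail bounds the left-hand side of (\ref{uptail}) by $e^{t_0}+C$. The same bound is trivial if $t_0>c_1m$. \QED

\section{Proofs for Section \ref{s-est}}
\subsection{Proof of Theorem \ref{site}}\label{a-site}
The outcome distribution of the preliminary POVM is a bi-Lipschitz function of $\xi$. By Hoeffding's inequality, $x:=|\tilde\xi-\xi|$ satisfies
\begin{align}
\Prob\{x>y\}\le Ce^{-c_0ny^2}\qquad(y>0)\label{pilot}
\end{align}
for some $c_0>0$. The same holds for the second estimate, which gives (\ref{s1}). The outcomes $\check\theta$ and $T$ come from different copies, so they are independent. Each elementary outcome of the whole measurement corresponds to a tensor product over the groups, or over the copies when $F=J$. This gives the stated separability.

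Let $c_1$ be the constant of Lemma \ref{l-quad} for $\delta$. The radius $r_*$ will be chosen small, and then $c_2:=\min\{c_1,c_0r_*^2\}$ and $c:=c_2/4$. Note that $T\le c_2n$ always.

{\em Proof of (\ref{s2}).} Let $\theta=0$. By (\ref{pilot}), the event $x>r_*$ contributes at most $Ce^{c_2n-c_0nr_*^2}\le C$ to the expectation.

Suppose that $x\le r_*$. Then $|\tilde\theta|\le r_*$, and $\|\sigma_\eta-\sigma_{\tilde\eta}\|\le c_1$ for small $r_*$. Since ${\cal V}\subset{\cal X}_{\tilde\eta}$, the letters annihilate the first-order term of $\sigma_\eta-\sigma_{\tilde\eta}$. Hence
\begin{align*}
\kappa(\sigma_\eta-\sigma_{\tilde\eta})\le Cx^4\le Cr_*^2x^2 .
\end{align*}
Given $\tilde\xi$, the groups are independent. So (\ref{uptail}) bounds the conditional expectation of $e^{(1-\delta)T}$ by $C^{2B}\exp(Cr_*^2nx^2)$, with $C$ independent of $r_*$. If $Cr_*^2\le c_0/2$, then (\ref{pilot}) shows that the last factor has bounded expectation. This proves (\ref{s2}).

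{\em Proof of (\ref{s3}).} Let $\theta\ne0$, and let $0<\zeta\le1/2$ be small. By (\ref{pilot}), the event $x>\zeta|\theta|$ has probability at most $C/\mu$. If $|\tilde\theta|>r_*$, then $T>cn$. It remains to consider the case $x\le\zeta|\theta|$ and $|\tilde\theta|\le r_*$, in which $|\theta|\le2r_*$.

Taylor's formula at $(0,\tilde\eta)$ gives
\begin{align*}
\rho_\xi-\sigma_{\tilde\eta}=\partial_{\tilde\theta}\rho+O\bigl((\zeta+r_*)|\theta|\bigr).
\end{align*}
By Lemma \ref{l-info}, $\kappa(\partial_{\tilde\theta}\rho)=\frac12\tilde\theta^TF_{\tilde\eta}\tilde\theta$. The seminorm $\sqrt\kappa$ is uniformly bounded, and $F$ is uniformly continuous and uniformly positive. Hence, for sufficiently small $\zeta$ and $r_*$,
\begin{align*}
\kappa_0:=\kappa(\rho_\xi-\sigma_{\tilde\eta})\ge(1-\delta')\mu/n .
\end{align*}

Call the $j$-th group bad if $H_{m_j}\le(1-\delta')m_j\kappa_0$. By (\ref{lowtail}) for $\delta'$, the expected total size of the bad groups is at most $CB/\kappa_0$. By Markov's inequality, this size exceeds $\delta'n'$ with probability at most $CB/\mu$. Outside that event,
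\begin{align*}
T\ge(1-\delta')(1-2\delta')\min\{(1-\delta')^2\mu,c_2n\}>\min\{(1-\delta)\mu,cn\}.
\end{align*}
This proves (\ref{s3}). \QED

\subsection{Proof of Theorem \ref{adapt}}\label{a-adapt}
Apply Theorem \ref{site} at each site, with $B=1$ and with a parameter $\delta_1$ such that $(1-\delta_1)^{-2}\le1+\delta$. Order the statistics as $T_{(1)}\ge\cdots\ge T_{(p)}$, and put
\begin{align*}
t_j:=\frac{\log(8ep/j)+C_0}{1-\delta_1},\qquad \hat q:=\max\{j\mid T_{(j)}>t_j\},
\end{align*}
with $\hat q=0$ if there is no such $j$. Select the first $\hat q$ sites. Put $\hat\theta_i=\check\theta_i$ at the selected sites, and $\hat\theta_i=0$ elsewhere. The constants in Theorem \ref{adapt} can be chosen so that $t_1$ does not exceed the level $cn$ in (\ref{s3}).

If $\hat q=j\ge2s$, then at least $j/2$ sites without signal have $T_i>t_j$. By (\ref{s2}), the expected number of such sites is at most $j/(8e)$. The sites are independent, so Chernoff's bound gives $\Prob\{\hat q=j\}\le2^{-j}$. Hence $\E\hat q\le2s+2$. Since the $\check\theta_i$ are independent of the selection, the selected sites contribute at most $Cs/n$ to the error.

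Let $S$ be the set of unselected sites that carry a signal. An unselected site of rank $j$ satisfies $T_{(j)}\le t_j\le cn$, and $|S|\le s$. With $\mu_i=\frac n2\theta_i^TF_{\eta_i}\theta_i$, we therefore have
\begin{align*}
\sum_{i\in S}\mu_i\le\frac1{1-\delta_1}\sum_{j=1}^st_j+\sum_{i:\,\theta_i\ne0}\mu_i\,1\bigl\{T_i\le\min\{(1-\delta_1)\mu_i,cn\}\bigr\}.
\end{align*}
The first term is at most $s((1+\delta)\log(p/s)+C)$, because $s!\ge(s/e)^s$. By (\ref{s3}), the second has expectation at most $C_0s$. Since $|\theta_i|_G^2\le2\Lambda_F\mu_i/n$, the theorem follows. \QED

\end{document}
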